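# The Breakdown Point of LinUCB under Gap-Adjusted Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

Under $\rho$-gap-adjusted misspecification, a linear model may err at each action by $\rho$ times that action's suboptimality gap. C. Liu et al. (2025) proved that unmodified LinUCB keeps its $\tilde O(\sqrt T)$ regret when $\rho=O(1/(d\sqrt{\log T}))$, and that phased elimination tolerates $\rho=O(1/\sqrt d)$ at every horizon. We ask what LinUCB does between these two levels, and whether a wider confidence set can close the difference.

With $k$ fixed actions, we show that LinUCB breaks down at $\rho=\Theta\big(1/\sqrt{\min\{k,\,d\log T\}}\big)$. In particular, for every $\rho>0$ there is a finite instance in $\mathbb R^4$ on which it never plays the optimal action. Widening the confidence set helps only at a polynomial price: the best schedule of radii has worst-case regret $T^{1/2+\Theta(\rho^2d)}$. The lower bounds use curved action sets, on which LinUCB learns the curvature to a finer relative precision than the model supports.

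## 1 Introduction

In a stochastic linear bandit, a learner uses a linear model to maximize an unknown function $f_0$ over a set $\mathcal X\subset\mathbb R^d$. In round $t$ it plays $x_t\in\mathcal X$ and observes $y_t=f_0(x_t)+\eta_t$. With $f^*=\max_{\mathcal X}f_0$, its regret is
$$R_T=\sum_{t=1}^T r_t,\qquad r_t=f^*-f_0(x_t).$$

A uniform error in the model leads to regret linear in $T$. C. Liu et al. (2023, 2025) avoid this by tying the error to the gap $\Delta(x)=f^*-f_0(x)$.

**Definition 1 ($\rho$-GAM).** Let $0\le\rho<1$. An instance $(\mathcal X,f_0)$ has $\rho$-gap-adjusted misspecification if some $w_*$ satisfies $|w_*^\top x-f_0(x)|\le\rho\,\Delta(x)$ for all $x\in\mathcal X$.

Their central finding is that LinUCB tolerates such errors without being told about them. The tolerance they prove shrinks as $T$ grows. They trace this to the elliptical potential lemma, and obtain a horizon-free tolerance by changing to phased elimination. This leaves the behavior of LinUCB itself undetermined.

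> If $\rho$ is small and fixed and LinUCB keeps running, what happens to its regret? What is the best that any choice of confidence radius can achieve?

**Contributions.** Let $d\ge4$ and $0<\rho\le1/\sqrt d$. The action set is fixed throughout.

- **Failure at every positive level.** On an instance with $O(\rho^{-2})$ actions, standard LinUCB has $R_T\ge T\,d^{-1/2}e^{-O(1/(\rho^2d))}$ for all $T$. The reward is exactly linear except at one action. An upper bound shows that $1/(\rho^2d)$ is the right order for this exponent when $\rho^3d\log T$ is small.
- **The breakdown point.** LinUCB has regret $O(d\sqrt{T\log T})$ when $\rho\le c/\sqrt{\min\{k,d\log T\}}$, and can have regret $T^{0.9}$ when $\rho$ is a constant factor larger. So the $\sqrt{\log T}$ in the known condition is necessary, while the $d$ can be replaced by $\sqrt d$.
- **The price of tuning.** A squared radius growing like $t^{C\rho^2d}$ keeps LinUCB safe. Any that grows no faster than $t^{c\rho^2d}$ gives linear regret on some instance. The best worst-case regret is $T^{1/2+\Theta(\rho^2d)}$, even when $\rho$ and $T$ are known. Hence LinUCB is polynomially worse than phased elimination at every fixed $\rho\in(0,1/(16\sqrt d)]$.

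**Technical novelty.**

1. On a union of parabolas, the squared regrets of LinUCB are also its information about curvature. They give it an average curvature to relative precision about $1/\sqrt{d\log t}$, whereas Definition 1 fixes curvature only to relative precision $\rho$. We place the optimal action so that its estimated value is a difference of two such averages.
2. A second special action keeps confirming the mistake once it is made. One long plateau in the radius then causes lasting failure, and a maximal inequality finds a plateau in every slowly growing schedule.
3. For the upper bounds, we show that the elliptical potential grows by only $O(d)$ in each dyadic window of time.

Section 2 reviews related work and Section 3 fixes the setting. Sections 4 and 5 prove the upper and lower bounds, and Section 6 concludes. Appendix A collects technical lemmas. Appendix B bounds the regret beyond the breakdown point.

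## 2 Related Work

The version of LinUCB studied here is due to Dani et al. (2008) and Abbasi-Yadkori et al. (2011). Gopalan et al. (2016) showed that it survives very small additive perturbations. Ghosh et al. (2017) and Lattimore et al. (2020) gave negative results under additive misspecification, the latter with changing action sets. Banerjee and Gopalan (2023) described misspecified instances on which it still has sublinear regret.

The closest work is C. Liu et al. (2023, 2025), whose self-bounding induction we reuse in Section 4. H. Liu et al. (2024) reached $\rho=O(1/(d\log T))$ by a reduction to corruption-robust learning. Both H. Liu et al. (2024) and C. Liu et al. (2025) reached $\rho=O(1/\sqrt d)$ by elimination. The lower bound of H. Liu et al. applies to all algorithms, so it concerns larger $\rho$. We know of no lower bound for LinUCB in the range where elimination succeeds.

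Curved action sets are known to force continued exploration (Rusmevichientong and Tsitsiklis, 2010; Banerjee et al., 2023). Ben Yahmed et al. (2026) showed that in the realizable case curvature lets LinUCB work with any positive radius. In our instances, curvature causes the failure.

Our gain of $\sqrt d$ in the upper bound comes from a known projection inequality, which Zanette et al. (2020) used for misspecified models. Lemma 18 uses the classical covering proof of the Hardy–Littlewood maximal inequality.

## 3 Preliminaries

### 3.1 Notations

Rounds are numbered from 1. We write
$$\Sigma_t=I+\sum_{s<t}x_sx_s^\top,\qquad \|x\|_t=\sqrt{x^\top\Sigma_t^{-1}x},\qquad h_t=\|x_t\|_t^2 .$$
The Euclidean norm is $|x|$, and $k=|\mathcal X|$ may be infinite. The letters $c,C$ denote positive absolute constants that may change between statements.

### 3.2 Problem Setup and Assumptions

We use the setting of C. Liu et al. (2025), with the scale parameters set to one.

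**Assumption 2 (Boundedness).** The set $\mathcal X$ is a compact subset of the unit ball, $|w_*|\le1$, and $\Delta\le1$. The function $f_0$ attains its maximum at some $x_*$. The noise is independent, centered and 1-sub-Gaussian.

All instances below satisfy Assumption 2. Our lower bounds hold for every such noise distribution, including Gaussian noise and no noise.

### 3.3 Algorithm

Given a schedule $(\beta_t)$, put $\alpha_t=\sqrt{\beta_t}$. In round $t$, LinUCB plays any maximizer over $\mathcal X$ of
$$U_t(x)=\hat w_t^\top x+\alpha_t\|x\|_t,\qquad \hat w_t=\Sigma_t^{-1}\sum_{s<t}y_sx_s .$$
The index $U_t$ is subadditive and positively homogeneous on $\mathbb R^d$.

**Definition 3 (Schedules).** Fix $\delta\in(0,1/2]$. The *standard* schedule, as in C. Liu et al. (2025), is
$$\beta^0_t=8\Big(1+d\log\big(1+\tfrac td\big)+2\log\tfrac{\pi^2t^2}{3\delta}\Big).$$
A schedule is *admissible* if it is deterministic, nondecreasing and at least $\beta_t^0$. It may depend on $d$, $\rho$ and the horizon.

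Differentiation gives $t\,\partial_t\beta^0_t\le\beta_t^0$ for $t\ge1$, so $\beta_t^0/t$ is nonincreasing. For an admissible schedule, Lemma 16 shows that
$$\mathcal E=\Big\{1+\Big\|\sum_{s<t}\eta_sx_s\Big\|_t\le\frac{\alpha_t}2\ \text{ for all }t\Big\}$$
has probability at least $1-\delta$. **Every statement about a run of LinUCB below holds on $\mathcal E$.**

**Lemma 4 (Bounds on the Index).** Let $|w|\le1$, $\xi_s=f_0(x_s)-w^\top x_s$ and $b_t=\Sigma_t^{-1}\sum_{s<t}\xi_sx_s$. For all $x\in\mathbb R^d$,
$$\tfrac12\alpha_t\|x\|_t\le U_t(x)-(w+b_t)^\top x\le\tfrac32\alpha_t\|x\|_t,\qquad |b_t^\top x|\le\Big(\sum_{s<t}\xi_s^2\Big)^{1/2}\|x\|_t .$$

*Proof.* We have $\hat w_t-w-b_t=\Sigma_t^{-1}(\sum_{s<t}\eta_sx_s-w)$ and $\|w\|_t\le1$. Apply Cauchy–Schwarz, using $\mathcal E$ for the first claim and Lemma 17(a) for the second. ∎

## 4 Results on Robustness of LinUCB

Let $c_0=2\cdot10^{-5}$.

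**Theorem 5.** Consider a $\rho$-GAM instance and an admissible schedule with $\beta_{2t}\le4\beta_t$ for all $t$. Suppose that either $\rho^2k\le1/80$ or
$$\rho^2d\sum_{s\le t}\frac{\beta_s}s\le c_0\beta_t\qquad\text{for all }t\le T. \tag{1}$$
Then $R_T\le33\sqrt{d\beta_TT}$.

**Remark 6.** Two schedules are of interest.

(a) The standard schedule satisfies (1) if $\rho^2d(1+\log T)\le c_0$. The regret is then $O(d\sqrt{T\log(T/\delta)})$. Compared with C. Liu et al. (2025), the tolerance is larger by a factor of order $\sqrt d$ and the regret is smaller by a factor of order $\sqrt{\log T}$.

(b) Let $\beta_t=t^\gamma\beta_t^0$ with $\gamma=\min\{1,\rho^2d/c_0\}>0$. Then
$$R_T\le33\sqrt{d\beta_T^0}\;T^{(1+\gamma)/2}\qquad\text{for all }T.$$
For $\gamma<1$, condition (1) follows from $\sum_{s\le t}s^{\gamma-1}\le t^\gamma/\gamma$. For $\gamma=1$ the bound is trivial.

*Proof of Theorem 5.* Either hypothesis gives $\rho\le1/8$. Call round $t$ *safe* if $\rho^2\sum_{s<t}r_s^2\le\beta_t/16$. By Lemma 9, rounds $1,\dots,T$ are safe. Lemmas 7 and 8, with Cauchy–Schwarz in each dyadic window, give
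$$R_T\le2\alpha_T\sum_{j:\,2^j\le T}\sqrt{22d\cdot2^j}\le33\sqrt{d\beta_TT}.\qquad∎$$

### 4.1 Regret Analysis

Put $g(x)=f^*-w_*^\top x$. Definition 1 gives $(1-\rho)\Delta\le g\le(1+\rho)\Delta$ on $\mathcal X$.

**Lemma 7 (One Safe Round).** If round $t$ is safe, then
$$g(x_t)\le\tfrac74\alpha_t\sqrt{h_t},\qquad r_t\le2\alpha_t\sqrt{h_t},\qquad \|x\|_t\le\frac{4g(x)}{\alpha_t}+7\sqrt{h_t}\quad\text{for all }x\in\mathcal X.$$

*Proof.* Apply Lemma 4 with $w=w_*$. Since $|\xi_s|\le\rho r_s$, we have $|b_t^\top x|\le\frac14\alpha_t\|x\|_t$. So $U_t(x)\le U_t(x_t)$ implies
$$g(x_t)+\tfrac14\alpha_t\|x\|_t\le g(x)+\tfrac74\alpha_t\sqrt{h_t}.$$
Taking $x=x_*$ gives the first claim, and $\rho\le1/8$ gives the second. Dropping $g(x_t)\ge0$ gives the third. ∎

The third inequality controls actions that have not yet been played. It uses the fact that the action set is fixed.

**Lemma 8 (Potential in a Window).** Suppose rounds $1,\dots,n$ are safe. Let $W_j=\{t\le n:2^j\le t<2^{j+1}\}$ and $H_j=\sum_{t\in W_j}h_t$. Then $H_j\le22d$ for all $j\ge0$.

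*Proof.* Clearly $H_0\le1$. Let $j\ge1$ with $W_j$ nonempty, and choose $s\in W_{j-1}$ with $h_s\le H_{j-1}/2^{j-1}$. Every $t\in W_j$ has $t\le4s$, so $\alpha_t\le4\alpha_s$. Lemma 7 in rounds $s$ and $t$ gives
$$\|x_t\|_{2^j}\le\|x_t\|_s\le\frac{4g(x_t)}{\alpha_s}+7\sqrt{h_s}\le28\sqrt{h_t}+7\sqrt{h_s}.$$
Hence $\sum_{t\in W_j}\|x_t\|_{2^j}^2\le1568H_j+196H_{j-1}$.

By Lemma 17(b), the number $H=\max_jH_j/d$ satisfies $H\le\max\{1,\,2\log(1+1764H)\}$. This forces $H\le22$. ∎

### 4.2 Confidence Analysis

**Lemma 9 (All Rounds Are Safe).** Under the hypotheses of Theorem 5, rounds $1,\dots,T$ are safe.

*Proof.* Round 1 is safe. Suppose rounds $1,\dots,n$ are safe, where $n\le T$. Lemmas 7 and 8 give
$$\sum_{t\le n}r_t^2\le4\cdot22d\sum_{j:\,2^j\le n}4\beta_{2^j}\le2816\,d\sum_{s\le n}\frac{\beta_s}s, \tag{2}$$
because $\sum_{2^{j-1}<s\le2^j}\beta_s/s\ge\beta_{2^j}/8$. Under (1), round $n+1$ is therefore safe, since $2816c_0\le1/16$.

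Now suppose instead that $\rho^2k\le1/80$. If an action $x$ is played in round $t\le n$ after $N\ge1$ earlier plays, then $h_t\le1/N$, so $N\Delta(x)^2\le4\beta_n$. Each action thus contributes at most $4\beta_n+1\le5\beta_n$ to $\sum_{t\le n}r_t^2$. Again round $n+1$ is safe. ∎

## 5 Results on Failure of LinUCB

Except in Corollary 11, this section assumes $d\ge4$ and $0<\rho\le1/\sqrt d$.

**Theorem 10 (Standard Schedule).** There is a $\rho$-GAM instance with at most $C/\rho^2$ actions on which LinUCB with the standard schedule never plays the optimal action, and
$$R_T\ge\frac T{\sqrt d}\exp\Big(-\frac C{\rho^2d}\Big)\qquad\text{for all }T\ge1.$$

**Corollary 11 (Breakdown Point).** Let $d\ge4$, $k\ge Cd$ and $T\ge\max\{C,d^{10}\}$. Put $\rho_*=1/\sqrt{\min\{k,d\log T\}}$, and use the standard schedule.

- If $\rho\le c\rho_*$, then $R_T\le33\sqrt{d\beta^0_TT}$ on every $\rho$-GAM instance with at most $k$ actions.
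- If $\rho\ge C\rho_*$, then $R_T\ge T^{0.9}$ on some such instance.

*Proof.* The first claim follows from Theorem 5. For the second, apply Theorem 10 at level $C'\rho_*$. For a large constant $C'$, the instance has at most $k$ actions and the exponential factor is at least $T^{-0.05}$. For $C$ large in terms of $C'$, this level is at most $\min\{\rho,1/\sqrt d\}$. Finally, $d^{-1/2}\ge T^{-0.05}$. ∎

**Theorem 12 (Arbitrary Schedules).** There is $\gamma=\gamma(\rho,d)\ge c\rho^2d$ such that the following hold for every admissible schedule.

(a) If $\beta_t=O(t^\gamma)$, then $\inf_TR_T/T>0$ on some finite $\rho$-GAM instance.

(b) For each $T\ge d^{10}$, some finite $\rho$-GAM instance has $R_T\ge\frac16\sqrt d\,T^{(1+\gamma)/2}$.

Remark 6(b) matches both parts up to the constant in $\gamma$.

Both theorems rest on one proposition. For a sufficiently large absolute constant $C_1$, set
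$$N=2\big\lceil e^{C_1/(\rho^2d)}\big\rceil,\qquad M=N^3 .$$

**Definition 13 (Plateau).** A schedule has a *plateau at $\tau$ up to $T$*, where $\tau\le T\le\infty$, if
$$\frac14\min\Big\{1,\frac t\tau\Big\}\le\frac{\beta_t}{\beta_\tau}\le4\max\Big\{1,\frac t{M\tau}\Big\}\qquad\text{for all }t\le T. \tag{3}$$

**Proposition 14.** Suppose an admissible schedule has a plateau at $\tau$ up to $T$, and $\tau\ge d^2\beta_\tau$. Then there is a $\rho$-GAM instance with $O\big(d\log\frac{M\tau}{d^2\beta_\tau}\big)$ actions on which LinUCB does not play $x_*$ in any round $t\le T$. Every other action has gap at least $M^{-1}\sqrt{d\beta_\tau/\tau}$.

*Proof of Theorem 10.* Let $\tau$ be the least integer with $\tau\ge dM$ and $\tau\ge d^2\beta^0_\tau$. The first inequality gives $\beta^0_{M\tau}\le2\beta^0_\tau$. Since $\beta_t^0$ is nondecreasing and $\beta_t^0/t$ is nonincreasing, (3) holds for all $t$.

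By minimality, $\tau=dM$ or $\tau-1<d^2\beta_\tau^0$. In both cases $\tau\le Md^2\beta^0_\tau$. Proposition 14 now gives $O(d\log M)=O(\rho^{-2})$ actions, with gaps at least $M^{-3/2}d^{-1/2}$. ∎

*Proof of Theorem 12.* Take $\gamma=1/(100\log_2M)$. For (a), Lemma 18(a) provides plateaus up to $\infty$ at arbitrarily large $\tau$. Eventually $\tau\ge d^2\beta_\tau$, and Proposition 14 applies.

For (b), put $T'=\lceil T/2\rceil$. First suppose $\beta_{T'}<T^\gamma$. Since $\beta_{T'}\ge8$, this forces $T>M^{300}$. Lemma 18(b) gives a plateau up to $T'$ at some $\tau\in[T^{1/4},T^{1/2}]$, and $d^2\beta_\tau\le T^{0.21}\le\tau$. By Proposition 14,
$$R_T\ge T'M^{-1}\sqrt{d/\tau}\ge\tfrac12\sqrt d\,T^{0.74}.$$

Now suppose $\beta_{T'}\ge T^\gamma$. Take the realizable instance whose actions are $0$ and the $d$ coordinate vectors, each of the latter having reward $-D$, where $D=\sqrt{dT^{\gamma-1}/8}\le d^{-1/2}$. In each round $t\in[T',T]$, some coordinate vector $x$ has been played fewer than $T/d$ times, so $\|x\|_t^2>d/(2T)$. Lemma 4 gives $U_t(x)>0=U_t(0)$. Each of these rounds therefore costs $D$, and $R_T\ge DT/2\ge\frac16\sqrt d\,T^{(1+\gamma)/2}$. ∎

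### 5.1 Construction

Let $m=2\lfloor d/4\rfloor\in[d/4,d/2]$, and choose orthonormal vectors $e_1,u_1,\dots,e_m,u_m$. *Plane $i$* is the span of $e_i$ and $u_i$. Define
$$a=\frac1{\sqrt d},\qquad \kappa=\frac\rho3,\qquad A_t=\frac{\beta_t}{a^2},\qquad A=A_\tau,\qquad \theta=\sqrt{\frac{mA}\tau}\le1,$$
$$\zeta_0=\frac{\theta}{10^5N},\qquad \epsilon=\frac{\sqrt m\,\zeta_0}{10}.$$
Let $J$ be the least integer with $4^{-J}\le\zeta_0$. Note that $\rho^2d/36\le\kappa^2m\le1/18$. Put
$$v=\frac1m\sum_{i=1}^m(-1)^iu_i,\qquad w_\pm=-a\sum_{i=1}^m\big(1\mp(-1)^i\kappa\big)u_i .$$
Since $m$ is even, $|w_\pm|\le1$ and $w_\pm^\top v=\pm a\kappa$.

The actions are of three kinds.

- The *ordinary* actions of plane $i$ are $u_i$ and the points $ze_i+z^2u_i$ for $z\in\{2^{-1},\dots,2^{-J}\}$. The *height* $\ell$ of such an action is its $u_i$-coordinate. Each plane has one action of each height $1,4^{-1},\dots,4^{-J}$.
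- The optimal action is $x_*=\epsilon v$.
- The *trap* is $x_\circ=-\kappa\epsilon v$.

Set $f_0(x)=w_-^\top x$ for $x\ne x_*$, and $f_0(x_*)=w_+^\top x_*=a\kappa\epsilon$.

We check Definition 1 with $w_*=w_+$. An ordinary action has error $2\kappa a\ell$ and gap at least $(1-\kappa)a\ell$. The trap has error $2\kappa\cdot a\kappa\epsilon$ and gap $(1-\kappa)a\kappa\epsilon$. In both cases the ratio is at most $2\kappa/(1-\kappa)\le\rho$. All actions have norm at most 1, and all gaps are at most 1.

There are $m(J+1)+2$ actions, which is the number claimed in Proposition 14. The smallest positive gap belongs to the trap. For large $C_1$ it satisfies
$$(1-\kappa)a\kappa\epsilon\ge\frac{\kappa\sqrt m}{4\cdot10^6N}\sqrt{\frac{d\beta_\tau}\tau}\ge\frac1M\sqrt{\frac{d\beta_\tau}\tau}.$$

### 5.2 Trajectory Analysis

If $x_*$ has not been played before round $t$, all mean rewards seen so far agree with $w_-$. Lemma 4 then gives
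$$w_-^\top x+\tfrac12\alpha_t\|x\|_t\le U_t(x)\le w_-^\top x+\tfrac32\alpha_t\|x\|_t\qquad(x\in\mathbb R^d). \tag{4}$$
In particular $U_t(x_\circ)>0$, so the action played has positive index. It follows that $x_*$ is not played in round $t$ if
$$\tfrac32\alpha_t\|v\|_t\le a\kappa. \tag{5}$$

Write $\ell_s$ for the height of $x_s$ when $x_s$ is ordinary, and put
$$\omega_t=\frac1a\max_{x\text{ ordinary}}U_t(x),\qquad P_i(t)=e_i^\top\Sigma_te_i .$$

**Lemma 15 (LinUCB on Parabolas).** Suppose $x_*$ is not played before round $t$. The following hold for every plane $i$.

(a) Let $\zeta>0$ and $0\le p\le3/2$. Then $\sum\ell_s^p\le20A_t\zeta^{p-2}$, where the sum is over rounds $s<t$ that play an ordinary action of plane $i$ with height at least $\zeta$.

(b) $\alpha_t\|u_i\|_t\le a(3+2\omega_t)$ and $U_t(-u_i)\le a(6+3\omega_t)$.

(c) If $\omega_t\le\zeta$ and $4^{-J}\le\zeta\le1$, then $P_i(t)\ge A_t/(1600\zeta)$.

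(d) If $x_t$ is an ordinary action of any plane and $\ell_t\le1/20$, then $\omega_t\le20\ell_t$ and $P_i(t)\ge A_t/(32000\,\ell_t)$.

*Proof.* (a) Suppose an action of height $\ell$ is played in round $s$ after $n\ge1$ earlier plays. Its index is positive, so (4) gives $a\ell/2\le\frac32\alpha_s/\sqrt n$. Thus it is played at most $9A_t/\ell^2+1\le10A_t/\ell^2$ times before round $t$. Summing over the heights gives a geometric series of ratio $4^{p-2}\le1/2$.

(b) We have $|w_-^\top u_i|\le\frac32a$ and $U_t(u_i)\le a\omega_t$. Apply the lower bound in (4) to $u_i$, and then the upper bound to $-u_i$.

(c) Choose a grid value $z\in[\sqrt\zeta/2,\sqrt\zeta]$. By Cauchy–Schwarz, $\|e_i\|_t^2\ge1/P_i(t)$. Then (4), subadditivity and (b) give
$$\frac{\alpha_t\sqrt\zeta}{4\sqrt{P_i(t)}}\le U_t(ze_i)\le U_t(ze_i+z^2u_i)+z^2U_t(-u_i)\le10a\zeta .$$

(d) Write $x_t=ze_j+z^2u_j$. The point $x'=2ze_j+4z^2u_j$ is also an action, and $2x_t=x'-2\ell_tu_j$. Since $U_t(x_t)=a\omega_t\ge U_t(x')$, subadditivity and (b) give
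$$2\omega_t\le\omega_t+2\ell_t(6+3\omega_t).$$
Hence $\omega_t\le12\ell_t/(1-6\ell_t)\le20\ell_t$. Now use (c) with $\zeta=20\ell_t$. ∎

*Proof of Proposition 14.* Put $t_1=N^2\tau$. We follow the run in order of time, and stop if round $T$ is reached.

**Step 1: Only ordinary actions are played up to round $t_1$.** We prove this by induction, together with
$$\omega_t>\zeta_t:=10^{-5}\,\theta\min\{1,\sqrt{\tau/t}\}\ge\zeta_0. \tag{6}$$
Let $t\le t_1$ and suppose all earlier actions were ordinary. Put $\theta_t=\sqrt{mA_t/t}$. The lower bound in (3) gives $\zeta_t\le2\cdot10^{-5}\theta_t$.

Split the earlier rounds according to whether $\ell_s<\theta_t$, and use Lemma 15(a) with $p=1$. Since $t\theta_t/m=A_t/\theta_t\ge1$,
$$\frac1m\sum_iP_i(t)\le1+\frac{t\theta_t}m+\frac{20A_t}{\theta_t}\le\frac{22A_t}{\theta_t}.$$
If $\omega_t\le\zeta_t$, Lemma 15(c) would give $P_i(t)\ge31A_t/\theta_t$ for every $i$. This contradiction proves (6).

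The matrix $\Sigma_t$ is block diagonal over the planes, so
$$\|v\|_t^2=\frac1{m^2}\sum_i\|u_i\|_t^2. \tag{7}$$
By (4), Lemma 15(b) and $\kappa\sqrt m\le1/2$, we get $U_t(\pm v)\le a(5+3\omega_t)/\sqrt m$. Both $x_*$ and $x_\circ$ therefore have index at most $a\zeta_0(5+3\omega_t)/10<a\omega_t$. So $x_t$ is ordinary.

**Step 2: Every plane accumulates squared height.** Fix a plane $i$. We first show that $P_i$ grows by a factor of order $N$ between rounds $\tau$ and $t_1$.

For $s<\tau$, (6) and Lemma 15(d) give $\ell_s\ge10^{-5}\theta/20$. Lemma 15(a) with $p=1$ then gives
$$A+P_i(\tau)\le5\cdot10^7A/\theta. \tag{8}$$

By (3), $A_{t_1}\le4A$. Use Lemma 15(a) with $p=0$ and $\zeta=13\theta/N$, and sum over the planes. At most $\frac{80}{169}t_1<t_1/2$ rounds before $t_1$ have height at least $\zeta$. So some $s\in[t_1/2,t_1)$ has $\ell_s<13\theta/N\le1/20$. Lemma 15(d) in that round gives
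$$P_i(t_1)\ge P_i(s)\ge10^{-6}AN/\theta. \tag{9}$$

Now let $s\in[\tau,t_1)$ be any round that plays in plane $i$. Lemma 15(d) implies $\ell_s\ge A/\big(32000(A+P_i(s))\big)$, an inequality that is trivial when $\ell_s>1/20$. Also $P_i(s+1)-P_i(s)\le\ell_s$. Therefore
$$\ell_s^2\ge\frac A{32000}\log\frac{A+P_i(s+1)}{A+P_i(s)}.$$
Other rounds leave $P_i$ unchanged. Summing, and using (8) and (9),
$$u_i^\top\Sigma_{t_1}u_i\ge\frac A{32000}\log\frac N{10^{14}}. \tag{10}$$

**Step 3: LinUCB becomes overconfident.** To turn (10) into a bound on $\|u_i\|_{t_1}$, we control the off-diagonal entry $O_i=e_i^\top\Sigma_{t_1}u_i$. It is the sum of $z^3$ over the plays of points $ze_i+z^2u_i$. Split this sum at $z^2=\zeta$ and use Lemma 15(a) with $p=3/2$:
$$0\le O_i\le\sqrt\zeta\,P_i(t_1)+80A/\sqrt\zeta .$$
The choice $\zeta=80A/P_i(t_1)$ gives $O_i^2\le320AP_i(t_1)$. Inverting the $2\times2$ block of plane $i$,
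$$\|u_i\|_{t_1}^{-2}=u_i^\top\Sigma_{t_1}u_i-\frac{O_i^2}{P_i(t_1)}\ge A\Big(\frac{\log(N/10^{14})}{32000}-320\Big)\ge\frac{9A}{\kappa^2m}.$$
The last inequality holds for large $C_1$, because $\log N\ge C_1/(\rho^2d)$, $\kappa^2m\ge\rho^2d/36$ and $\rho^2d\le1$.

By (7), $\|v\|_{t_1}\le\kappa/(3\sqrt A)$. For $t_1\le t\le M\tau$ we have $\|v\|_t\le\|v\|_{t_1}$ and $\alpha_t\le2a\sqrt A$. So (5) holds in these rounds, and by induction $x_*$ is not played up to round $M\tau$.

**Step 4: The trap preserves the mistake.** Let $t>M\tau$, and suppose $x_*$ has not yet been played. The upper bound in (3) gives $mA_t\le4\theta^2t/M$. Equivalently,
$$\frac{mA_t}{\zeta_0^2}\le\frac{4\cdot10^{10}}N\,t. \tag{11}$$
All heights exceed $\zeta_0/4$. By Lemma 15(a) with $p=0$, at most $320mA_t/\zeta_0^2\le t/4$ earlier rounds were ordinary. So the trap has been played at least $t/2$ times, and $\|x_\circ\|_t^2\le2/t$. Using (11) again,
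$$\beta_t\|v\|_t^2\le\frac{2a^2A_t}{t\kappa^2\epsilon^2}\le a^2\kappa^2\,\frac{8\cdot10^{12}}{(\kappa^2m)^2N}\le\frac49a^2\kappa^2$$
for large $C_1$. This is (5), so $x_t\ne x_*$. Induction on $t$ completes the proof. ∎

## 6 Conclusion

The robustness of LinUCB to gap-adjusted misspecification lasts, in the worst case, for $\exp(\Theta(1/(\rho^2d)))$ rounds, up to powers of $d$. Each dyadic window can add as much squared regret as the previous one, and least squares keeps the bias from all of them. The radius must grow polynomially to absorb this bias, so no admissible schedule attains $\tilde O(\sqrt T)$ regret at a fixed positive $\rho$. Phased elimination, which refits its model in each phase, does attain it.

The results have three limits. The constants are large and unoptimized, so the lower bounds describe scaling and do not predict failure at practical horizons. The lower bounds do not cover $d\le3$ or data-dependent radii. Finally, the upper bound in Appendix B contains a factor $T^{O(\rho)}$, and we do not know whether it is necessary.

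## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- D. Banerjee, A. Ghosh, S. R. Chowdhury and A. Gopalan. Exploration in linear bandits with rich action sets and its implications for inference. *AISTATS*, 2023.
- D. Banerjee and A. Gopalan. Bad values but good behavior: Learning highly misspecified bandits and MDPs. arXiv:2310.09358, 2023.
- A. Ben Yahmed, M. Abeille, D. Janz and C. Calauzènes. Does LinUCB need valid confidence sets? arXiv:2611.04641, 2026.
- V. Dani, T. Hayes and S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.
- A. Ghosh, S. R. Chowdhury and A. Gopalan. Misspecified linear bandits. *AAAI*, 2017.
- A. Gopalan, O.-A. Maillard and M. Zaki. Low-rank bandits with latent mixtures. Preprint, 2016.
- T. Lattimore, C. Szepesvári and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
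- C. Liu, M. Yin and Y.-X. Wang. No-regret linear bandits beyond realizability. *UAI*, 2023.
- C. Liu, D. Qiao, M. Yin, I. Bogunovic and Y.-X. Wang. No-regret linear bandits under gap-adjusted misspecification. arXiv:2501.05361, 2025.
- H. Liu, A. Tajdini, A. Wagenmaker and C.-Y. Wei. Corruption-robust linear bandits: Minimax optimality and gap-dependent misspecification. *NeurIPS*, 2024.
- P. Rusmevichientong and J. Tsitsiklis. Linearly parameterized bandits. *Mathematics of Operations Research*, 2010.
- A. Zanette, A. Lazaric, M. Kochenderfer and E. Brunskill. Learning near optimal policies with low inherent Bellman error. *ICML*, 2020.
- F. Zhdanov and Y. Kalnishkan. An identity for kernel ridge regression. *Theoretical Computer Science*, 2013.

## Appendix A. Technical Lemmas

**Lemma 16 (Self-Normalized Bound; Abbasi-Yadkori et al., 2011, Theorem 1).** With probability at least $1-\delta$, for all $t$,
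$$\Big\|\sum_{s<t}\eta_sx_s\Big\|_t^2\le\log\det\Sigma_t+2\log\frac1\delta .$$

Since $\log\det\Sigma_t\le d\log(1+t/d)$ and $(1+y)^2\le2+2y^2$, this event implies $\mathcal E$.

The next three facts are known. Part (a) is the projection inequality used by Zanette et al. (2020), part (b) is the elliptical potential lemma, and part (c) follows from the identity of Zhdanov and Kalnishkan (2013).

**Lemma 17 (Ridge Regression).** Let $\xi_s$ be real numbers and $b_t=\Sigma_t^{-1}\sum_{s<t}\xi_sx_s$.

(a) $\|\sum_{s<t}\xi_sx_s\|_t^2\le\sum_{s<t}\xi_s^2$.

(b) $\sum_{t=p}^nh_t\le2d\log\big(1+\frac1d\sum_{t=p}^n\|x_t\|_p^2\big)$.

(c) $\sum_{s\le t}(\xi_s-b_s^\top x_s)^2\le2\sum_{s\le t}\xi_s^2$.

*Proof.* (a) If $X$ has rows $x_s^\top$, then $X(I+X^\top X)^{-1}X^\top\preceq I$.

(b) Since $h_t\le1$, we have $h_t\le2\log(1+h_t)=2\log(\det\Sigma_{t+1}/\det\Sigma_t)$. Sum over $t$, and apply the AM–GM inequality to the eigenvalues of $\Sigma_p^{-1}\Sigma_{n+1}$.

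(c) The function $L_s(b)=|b|^2+\sum_{j<s}(\xi_j-b^\top x_j)^2$ equals $\min L_s+(b-b_s)^\top\Sigma_s(b-b_s)$. Hence
$$\min L_{s+1}-\min L_s=\frac{(\xi_s-b_s^\top x_s)^2}{1+h_s}.$$
Sum over $s$, and use $h_s\le1$ and $\min L_{t+1}\le L_{t+1}(0)$. ∎

**Lemma 18 (Existence of a Plateau).** Let $(\beta_t)$ be admissible and $\gamma=1/(100\log_2M)$.

(a) If $\beta_t=O(t^\gamma)$, there are plateaus up to $\infty$ at arbitrarily large $\tau$.

(b) If $T>M^{300}$, $T'=\lceil T/2\rceil$ and $\beta_{T'}<T^\gamma$, there is a plateau up to $T'$ at some $\tau\in[T^{1/4},T^{1/2}]$.

*Proof.* In case (b), replace $\beta_t$ by $\beta_{\min\{t,T'\}}$. For $j\ge0$ put $\lambda_j=\log_2(\beta_{M^{j+1}}/\beta_{M^j})\ge0$. Call a finite interval of indices *heavy* if the sum of $\lambda_j$ over it exceeds its cardinality. Call an index *good* if it lies in no heavy interval.

Let $j$ be good and $\tau=M^j$. Then
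$$\beta_{M^{i+1}\tau}\le2^{i+1}\beta_\tau\quad(i\ge0),\qquad \beta_{\tau/M^i}\ge2^{-i-1}\beta_\tau\quad(1\le i\le j).$$
Together with monotonicity and $M\ge2$, these inequalities give (3).

It remains to find good indices. A minimal cover of a finite set by heavy intervals uses each index at most twice. So the size of that set is at most twice the sum of $\lambda_j$ over the union of the cover.

For (b), let $n=\log_MT>300$. Then $\sum_j\lambda_j\le n/100$, so at most $n/50$ indices fail to be good. Hence some $j\in[n/4,n/2]$ is good.

For (a), we have $\sum_{j<n}\lambda_j\le n/100+O(1)$. For large $n$, every heavy interval meeting $[n,2n]$ therefore lies in $[0,3n)$. At most $0.06n+O(1)$ indices in $[n,2n]$ fail to be good, so one of them is good. ∎

## Appendix B. Regret beyond the Breakdown Point

**Theorem 19.** On every $\rho$-GAM instance with $\rho>0$, LinUCB with the standard schedule satisfies
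$$R_T\le C\,D\,\Big(\sqrt T+T^{1+29\rho}\,e^{-c_0/(2\rho^2d)}\Big),\qquad D=\sqrt{d\beta_T^0(1+\log T)}.$$

**Remark 20.** If $\rho^3d\log T\le c_0/116$, the second term in parentheses is at most $Te^{-c_0/(4\rho^2d)}$. In that range, Theorem 10 is sharp up to the constant in its exponent and factors polynomial in $d$ and $\log(T/\delta)$.

*Proof of Theorem 19.* Let $n=\lfloor e^{c_0/(\rho^2d)-1}\rfloor$. If $n=0$ the claim is trivial, and if $n\ge T$ it follows from Remark 6(a). So assume $1\le n<T$, which implies $\rho\le1/20$. Put $q_t=(\frac1t\sum_{s\le t}r_s^2)^{1/2}$. Lemma 9 and (2) give $q_n\le54D/\sqrt n$.

**Step 1: Compare with the average past action.** Optimism may fail after round $n$, so we compare $x_t$ with $\bar x=\frac1{t-1}\sum_{s<t}x_s$. Lemma 17(a) gives $\|\bar x\|_t\le(t-1)^{-1/2}$. By convexity of $U_t$ and Lemma 4 with $w=w_*$,
$$U_t(x_t)\ge U_t(\bar x)\ge w_*^\top\bar x-\rho q_{t-1}\ge f^*-(1+2\rho)q_{t-1}.$$
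The upper bound on $U_t(x_t)$ in Lemma 4 then yields
$$r_t\le(1+2\rho)q_{t-1}+\nu_t,\qquad \nu_t=|b_t^\top x_t-\xi_t|+\tfrac32\alpha_t\sqrt{h_t}.$$
By Lemma 17(b) and (c), $(\sum_{s\le t}\nu_s^2)^{1/2}\le\rho\sqrt{2t}\,q_t+3D$ for $t\le T$.

**Step 2: Bound the growth over one window.** Fix $p\in[n,T]$. Let $q=q_t$ be the largest value of $q_s$ over $p\le s\le\min\{2p,T\}$, and put $\phi=4\rho q+3D/\sqrt p$. Step 1 and Minkowski's inequality give
$$tq^2=pq_p^2+\sum_{p<s\le t}r_s^2\le pq_p^2+\big(q\sqrt{t-p}+\phi\sqrt p\big)^2 .$$
Since $t-p\le p$, this implies $q^2\le q_p^2+2q\phi+\phi^2$. Hence
$$q\le q_p+(1+\sqrt2)\phi\le q_p+10\rho q+8D/\sqrt p .$$
As $10\rho\le1/2$, we conclude that $q\le e^{20\rho}(q_p+8D/\sqrt p)$.

**Step 3: Combine the windows.** Apply Step 2 with $p=n,2n,4n,\dots$, at most $1+\log_2T$ times. This gives $q_T\le C\,T^{29\rho}D/\sqrt n$. The theorem follows from $R_T\le Tq_T$. ∎
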